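\documentclass[11pt]{llncs}

\usepackage{amsmath, amssymb, cite}

\newcommand{\Q}{\operatorname{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\conf}{\operatorname{conf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\overlap}{{\sc Overlap}}

\begin{document}

\title{Resembling a Maximum Modularity Partition is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Modularity is maximized in order to find communities, but its known
hardness results concern the value of the index. We ask how many of the
$n$ vertices of a graph an efficient algorithm can place as the optimal
partition does. About $\sqrt n$ vertices can always be placed correctly
without looking at a single edge. We show that this is essentially best
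possible: unless NP~=~RP, no polynomial-time algorithm guarantees
$n^{1/2+\eps}$ correct vertices, even on connected regular graphs with a
unique optimal partition. Ignoring the edges is also essentially optimal
for the variation of information, and for the Jaccard overlap with just
one community. On graphs of modularity arbitrarily close to~$1$, it
remains hard to place $n^{2/3+\eps}$ vertices correctly.
\end{abstract}

\section{Introduction}

A common way to define the communities of a network is to take a
partition that maximizes the index called
\emph{modularity}~\cite{ng}. Brandes et al.~\cite{brandes} proved that
finding such a partition is NP-hard. Their instances, however, do not
hide the communities. They consist of $k$ cliques, each of size at least
$3k$, and of $3k$ further vertices, and every optimal partition has one
cluster for each clique. All but $\sqrt{3n}$ of the $n$ vertices can
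thus be placed by inspection. Is it always possible to get most of an
optimal partition right, or at least a small part of it?

Later work on the complexity of modularity has concentrated on its value.
Maximization is APX-hard~\cite{dd} and W[1]-hard with respect to
pathwidth~\cite{ms}. On multigraphs it is NP-hard to approximate within
any factor~\cite{dlt}, while an additive error of $0.3790$ can be
achieved~\cite{gm}. It is also known that partitions of nearly optimal
value may be very different from the optimal one~\cite{gmc,dlt}, that
popular heuristics do return dissimilar partitions in
experiments~\cite{amc}, and that certain local algorithms are slow to
approach the planted partition of a block model~\cite{ogp}. None of this
excludes an efficient algorithm that always recovers, say, one percent of
an optimal partition, since such an output need not have a good value.

Approximating a solution rather than its value has been studied for
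NP witnesses, in terms of Hamming distance~\cite{ks,fln,sy} and of
partial solutions~\cite{ghlp}. For many problems it is hard to get
substantially more than half of the bits right. Partitions with many
clusters pose a different difficulty, because the trivial guarantee is a
polynomially small fraction. To match it, almost all vertices must be
hidden, including those in the gadgets of the reduction, and no large set
of vertices may be known to belong together.

In this paper, we determine the exponent of the best guarantee. Cutting
the vertex set arbitrarily into about $\sqrt n$ equal parts places about
$\sqrt n$ vertices correctly, and we prove that $n^{1/2+\eps}$ cannot be
guaranteed in polynomial time unless NP~=~RP. The reason is that it is
already hard to find one set whose Jaccard overlap with any optimal
cluster is $n^{-1/2+\eps}$. For graphs of modularity close to~$1$ we
exclude overlap $n^{-1/3+\eps}$, and we exclude $n^{-1/16}$ assuming only
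P~$\neq$~NP. Our instances are built from copies of a finite vector
space. In each copy the optimal clusters are parallel affine subspaces,
and their direction depends on the solution of a satisfiability problem.

\section{Modularity and Overlap}

All graphs $G=(V,E)$ are simple and unweighted, with $n=|V|$ and
$m=|E|\ge1$. For $C\subseteq V$, let $E(C)$ be the set of edges inside
$C$ and $\deg(C)$ the sum of the degrees in $C$. A \emph{clustering}
$\cC$ is a partition of $V$ into non-empty \emph{clusters}, and its
\emph{modularity} $\Q(\cC)$ is given by
\begin{equation}\label{eq:mod}
 2m\,\Q(\cC)=\sum_{C\in\cC}\left[2|E(C)|-\frac{\deg(C)^2}{2m}\right].
\end{equation}
A clustering of maximum modularity is called \emph{optimal}, and its
value is the modularity of $G$.

We use three standard measures of resemblance. The (Jaccard)
\emph{overlap} of a set $S$ with a non-empty set $C$ is
$J(S,C)=|S\cap C|/|S\cup C|$. The \emph{agreement} $\agr(\cC,\cC^*)$ of
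two clusterings is the number of correctly placed vertices, i.e.\ the
maximum of $\sum|C\cap C^*|$ over all matchings between clusters
$C\in\cC$ and $C^*\in\cC^*$. Their \emph{variation of
information}~\cite{meila} is the distance
\[
 \VI(\cC,\cC^*)=\frac1n\sum_{v\in V}
 \log\frac{|C_v|\,|C_v^*|}{|C_v\cap C_v^*|^2}~,
\]
where $C_v\in\cC$ and $C_v^*\in\cC^*$ contain $v$. Logarithms are binary.
The following guarantees require no knowledge of the graph.

\begin{proposition}\label{prop:trivial}
Let $\cC^*$ be any clustering of $V$, and let $h=\lceil\sqrt n\,\rceil$.
\begin{enumerate}
\item[(a)] Every set $S$ of $h$ vertices has overlap at least
  $1/(2\sqrt n)$ with some cluster of $\cC^*$.
\item[(b)] Every clustering $\cC$ with at most $h$ clusters, each of size
  at most $h$, satisfies $\agr(\cC,\cC^*)\ge n/h\ge\sqrt n-1$.
\item[(c)] If $\cC$ consists of a uniformly random subset $X\subseteq V$
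  and of singletons, then the expectation of $\VI(\cC,\cC^*)$ is at most
  $\frac12\log n+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If $S$ meets a cluster $C$ with $|C|<h$, then
$|S\cup C|\le2(h-1)<2\sqrt n$. Otherwise choose, by averaging, a cluster
with $|S\cap C|/|C|\ge h/n$. It has $|C|\ge h$, so $|S\cup C|\le2|C|$.

(b) Index the clusters as $C_i$ and $C_j^*$, and put
$w_{ij}=|C_i\cap C_j^*|$ and $c_j=|C_j^*|$. The numbers
$x_{ij}=w_{ij}/\max(h,c_j)$ form a fractional bipartite matching. Since
$\sum_iw_{ij}^2\ge\max(c_j,c_j^2/h)$, its weight
$\sum_{i,j}w_{ij}x_{ij}$ is at least $\sum_jc_j/h=n/h$. Some integral
matching is at least as heavy.

(c) A vertex $v\notin X$ contributes $\log|C_v^*|$ to the sum, and a
vertex $v\in X$ contributes at most
$\log(n/|C_v^*|)+2\log(|C_v^*|/|X\cap C_v^*|)$. Given $v\in X$, the last
quotient has expectation at most $2$. By Jensen's inequality the expected
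contribution of $v$ is at most $\frac12\log n+1$.
\qed\end{proof}

For hardness it is enough to consider the overlap.

\begin{proposition}\label{prop:measures}
Let $\alpha$ be the largest overlap between a cluster of $\cC$ and a
cluster of $\cC^*$. Then $\agr(\cC,\cC^*)\le2\alpha n$ and
$\VI(\cC,\cC^*)\ge\log(1/\alpha)$.
\end{proposition}
\begin{proof}
For the first bound, sum $|C\cap C^*|\le\alpha(|C|+|C^*|)$ over a
matching. For the second, use
$|C|\,|C^*|\ge|C\cap C^*|\,|C\cup C^*|$.
\qed\end{proof}

\section{Hardness}

We consider the following search problem for a function
$\alpha=\alpha(n)$.

\begin{problem}[$\alpha$-\overlap]
Given a graph $G$, find a set $S$ of vertices such that
$J(S,C)\ge\alpha$ for some cluster $C$ of some optimal clustering of $G$.
\end{problem}

Our reductions start from the next problem. Circuits consist of inputs,
the constant $0$, binary AND gates and NOT gates. The \emph{size} of a
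circuit is the number of its inputs and gates.

\begin{problem}[{\sc Circuit Satisfiability}]
Given a circuit, find an input that it accepts, if there is one.
\end{problem}

This problem is NP-hard. Moreover, by the theorem of Valiant and
Vazirani~\cite{vv}, if a randomized polynomial-time algorithm solves it
with probability at least $1/2$ on all circuits that accept exactly one
input, then NP~=~RP.

We pass from circuits to graphs through a set system. Let $\ell\ge2$,
$W=\F_2^\ell$ and $q=2^\ell$. A \emph{design} $\cD$ has the set of
\emph{points} $R\times W\times W$, where $R$ is a finite non-empty set of
\emph{layers}. Fixing $r$ and $x$ in $(r,x,y)$ gives a \emph{row}, and
fixing $r$ and $y$ gives a \emph{column}. In addition, $\cD$ has a
multiset of \emph{blocks} such that
\begin{itemize}
\item each block is a set of $q$ points that meets every column at most
  once,
\item each point lies in the same number $L\ge1$ of blocks.
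\end{itemize}
The \emph{width} of $\cD$ is $\sigma=|R|L$. A \emph{transversal} is a set
of points that meets every block and every column exactly once. A
\emph{tiling} is a partition of the points into transversals.

We associate two graphs with $\cD$. A \emph{flag} is a pair of a point
and a block containing it, where repeated blocks are distinguished. Two
flags \emph{conflict} if their points are different and they either have
the same block or have their points in the same column. These two cases
exclude each other. The graph $G(\cD)$ has the flags as vertices, and two
distinct flags are adjacent if they do not conflict. Put
\[
 N=\sigma q^2,\qquad s=\sigma q,\qquad d=N-1-(q-1)(L+1)~.
\]
Then $G(\cD)$ is $d$-regular on $N$ vertices. It is connected, because
$N-d\le2qL\le N/2$. Note that $\cD$ has $s$ blocks and $s/L$ columns.

The second graph will have modularity close to $1$. Let $k\ge100\sigma$
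be an integer. Arrange $k$ \emph{copies} of $G(\cD)$ in a cycle and join
corresponding vertices of consecutive copies. This gives a connected
$(d+2)$-regular graph $F$. Let $a$ be the largest integer with
\[
 D:=a(a-1)+d+2<kN~.
\]
The graph $G_k(\cD)$ arises from $F$ by replacing each vertex with a
clique of size $a$, and distributing the ends of its $d+2$ edges as
evenly as possible over the clique. We call these edges \emph{external}.
The graph is connected, each clique has degree sum $D$, and $2m=kND$.
Cliques serve as indivisible units as in~\cite{brandes}, and they raise
the modularity much as loops do in~\cite{dlt}.

We record some estimates. Maximality of $a$ and $d+2\le N$ give
$a(a+1)\ge99N\ge1584$. Hence $a\ge40$, and each vertex has at most
$N/a+1\le a/8$ external edges. Furthermore $a^2<2kN$ and $kN-D\le2a$.
Since $kN\ge100s^2$, it follows that
\begin{equation}\label{eq:theta}
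 0<1-\frac{D}{kN}<\frac{3}{\sqrt{kN}}<\frac1s~.
\end{equation}
Since $kN\le(kq)^2/100$, the graph $G_k(\cD)$ has $kNa\le(kq)^3$
vertices.

Our first three lemmas identify the optimal clusterings of these graphs.
For a set $C$ of vertices of $G(\cD)$ or of $F$, and a number $\theta$,
let
\[
 g_\theta(C)=2|E(C)|-(1-\theta)|C|^2~.
\]
The following is a counting argument in the spirit of Hoffman's ratio
bound (see~\cite{haemers}). Independent sets of a regular graph were
related to the modularity of its complement in~\cite{dd}.

\begin{lemma}\label{lem:gain}
Let $0<\theta<(L+1)/s$. Every non-empty set $C$ of vertices of $G(\cD)$
satisfies $g_\theta(C)\le(\theta s-1)|C|$. Equality holds if and only if
$C$ is the set of all flags at the points of a transversal.
\end{lemma}
\begin{proof}
Let $\conf(C)$ be the number of ordered conflicting pairs in $C$. Then
$2|E(C)|=|C|^2-|C|-\conf(C)$, so that
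\begin{equation}\label{eq:gain}
 g_\theta(C)-(\theta s-1)|C|=\theta|C|(|C|-s)-\conf(C)~.
\end{equation}
This is negative if $|C|<s$. Let $n_B$, $n_K$ and $n_P$ count the flags
of $C$ with block $B$, in column $K$, and at point $P$, respectively. By
the Cauchy--Schwarz inequality and $n_P\le L$,
\begin{align*}
 \conf(C)&=\sum_Bn_B^2-|C|+\sum_Kn_K^2-\sum_Pn_P^2\\
 &\ge\frac{|C|^2}{s}-|C|+\frac{L|C|^2}{s}-L|C|
  =\frac{L+1}{s}\,|C|(|C|-s)~.
\end{align*}
Thus \eqref{eq:gain} is also negative if $|C|>s$. If $|C|=s$, it is at
most zero, and it vanishes exactly when $C$ has no conflicts.

A set without conflicts has at most one flag with each of the $s$ blocks.
In each of the $s/L$ columns it uses at most one point, and hence at most
$L$ flags. If its size is $s$, all these bounds are attained, so it is
the set of flags of a transversal. Conversely, a transversal has $s$
flags, and they do not conflict.
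\qed\end{proof}

To apply this to $G_k(\cD)$, we need to know that the cliques behave like
single vertices.

\begin{lemma}\label{lem:cliques}
Every optimal clustering of $G_k(\cD)$ keeps each of the $kN$ cliques
within one cluster.
\end{lemma}
\begin{proof}
Suppose that a clique $H$ meets the clusters $C_1,\ldots,C_j$, $j>1$.
Let $n_i=|H\cap C_i|$, $D_i=\deg(H\cap C_i)$ and
$Z=\sum_in_i(a-n_i)>0$. Choose $i$ with probability $D_i/D$ and move all
of $H$ into $C_i$. We estimate the expected change of $m\Q$.

The move covers $Z/2$ additional edges of $H$. All degrees lie between
$a-1$ and $2(a-1)$, so a vertex of $H\cap C_i$ changes its cluster with
probability $1-D_i/D\le2(a-n_i)/a$. The expected number of external edges
that cease to be covered is therefore at most
\[
 \sum_in_i\cdot\frac a8\cdot\frac{2(a-n_i)}{a}=\frac Z4~.
\]
The new degree sum of $C_i$ has the old one as its expectation, and its
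variance is $D_i(D-D_i)\le4a^2n_i(a-n_i)$. Hence
$\sum_i\deg(C_i)^2/(4m)$ grows by at most $a^2Z/m$ in expectation. This
is less than $Z/4$, because $m=kND/2\ge kNa^2/4>4a^2$. The expected
change is positive, so one of the moves improves the clustering.
\qed\end{proof}

A transversal of $\cD$ defines a vertex set of $G(\cD)$, namely its
flags. Together with a choice of a copy it also defines a vertex set of
$G_k(\cD)$, namely the union of the cliques of these flags.

\begin{lemma}\label{lem:optimal}
Suppose that $\cD$ has a tiling. The optimal clusterings of $G(\cD)$ are
exactly those defined by a tiling. The optimal clusterings of $G_k(\cD)$
are exactly those defined by one tiling for each copy, and their
modularity is at least $1-3/k$.
\end{lemma}
\begin{proof}
For $G(\cD)$, Eq.~\eqref{eq:mod} reads
$2m\Q(\cC)=\sum_Cg_\theta(C)$ with
\[
 \theta=1-\frac dN=\frac{q(L+1)-L}{qs}~.
\]
This lies strictly between $0$ and $(L+1)/s$. By Lemma~\ref{lem:gain} the
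sum is at most $(\theta s-1)N$, with equality exactly for tilings.

For $G_k(\cD)$, Lemma~\ref{lem:cliques} allows us to consider clusterings
of $F$ only. For these, Eq.~\eqref{eq:mod} gives
$2m\Q=kNa(a-1)+\sum_Cg_\theta(C)$ with $\theta=1-D/(kN)$. By
\eqref{eq:theta}, Lemma~\ref{lem:gain} applies within each copy, and
$\theta<1/2$. It suffices to show that $g_\theta(C)<(\theta s-1)|C|$
whenever $C$ meets several copies.

Let $C_1,\ldots,C_j$, $j>1$, be the non-empty intersections of $C$ with
the copies. Then $g_\theta(C)$ is the sum of the $g_\theta(C_i)$ and of
one cross term
\[
 2e_{ii'}-2(1-\theta)|C_i|\,|C_{i'}|
\]
for each pair $i<i'$, where $e_{ii'}\le\min(|C_i|,|C_{i'}|)$ counts the
edges between the two sets. A cross term is negative unless both sets are
singletons and adjacent, in which case it equals $2\theta$. In that case
we charge $\theta$ to each of the two singletons. A singleton is charged
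at most twice, so its value including charges is at most
$3\theta-1<\theta s-1$. Thus the claimed strict inequality follows from
Lemma~\ref{lem:gain} if some $C_i$ is a singleton. If none is, it follows
because all cross terms are negative.

Finally, an optimal clustering has $kq$ clusters of equal degree sum and
covers all clique edges. As $D\ge kN/2$, its modularity is at least
$1-(d+2)/D-1/(kq)\ge1-3/k$.
\qed\end{proof}

Next, we construct designs whose transversals are controlled by a
circuit. For a binary $\ell\times\ell$ matrix $A$ and $c\in W$, we call
the set $\{(x,Ax+c):x\in W\}$ a \emph{line of slope $A$}. Consider a
circuit that, on input $w$, accepts or rejects and also outputs such a
matrix $A(w)$. We call $w$ \emph{valid} if it is accepted and $A(w)$ is
invertible. The point of the next lemma is that the width depends only
polylogarithmically on $q$, and that every layer has the same unknown
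slope.

\begin{lemma}\label{lem:encode}
From such a circuit of size $z$ one can construct, in time polynomial in
$z$ and $q$, a design of width $O(z^2\ell^3)$ whose transversals are
exactly certain sets $T_{w,c}$, where $w$ is valid and $c\in W$. The set
$T_{w,c}$ meets every layer in a line of slope $A(w)$, and for each valid
$w$ the $q$ sets $T_{w,c}$ form a tiling.
\end{lemma}
\begin{proof}
Let $A_{ji}$ be the wire that carries entry $(j,i)$ of the matrix. For
each input $v$ and each $i\le\ell$, add gates that compute
$v^{(i)}=v\oplus A_{1i}$ on a new wire.

We first express the circuit by \emph{clauses} in the standard way
(cf.~\cite{schaefer}). A \emph{symbol} is a variable or the constant $0$.
A clause is a triple of symbols, and it is satisfied if exactly one of
its entries is $1$. Each input and each gate gets a variable. A gate
$v=\neg u$ becomes $(u,v,0)$, and acceptance on wire $v$ becomes
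$(v,0,0)$. A gate $v=u_1\wedge u_2$ becomes
\[
 (u_1,\bar u_1,0),\quad(u_2,\bar u_2,0),\quad(v,b_1,\bar u_1),\quad
 (v,b_2,\bar u_2),\quad(b_1,b_2,b_3)
\]
with five new variables. These clauses say that $v+b_1=u_1$,
$v+b_2=u_2$ and $b_1+b_2\le1$ over the integers, which forces
$v=u_1\wedge u_2$ and determines the new variables. We obtain $O(z\ell)$
variables and clauses, and their satisfying assignments correspond
bijectively to the accepted inputs.

The design has one layer for each symbol, including a layer $0$. It has
one further layer for each of the following \emph{words}, which are
sequences of $\ell$ symbols:
\begin{itemize}
\item for each $i\le\ell$, the word $A_{*i}=(A_{1i},\ldots,A_{\ell i})$,
\item for each clause $(v_1,v_2,v_3)$, the three words
  $(v_1,v_2,0,\ldots,0)$, $(v_2,v_3,0,\ldots,0)$ and
  $(v_3,v_1,0,\ldots,0)$.
\end{itemize}
Repeated words get separate layers.

All rows will be blocks. A set $T$ that meets every row exactly once has
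the form $\{(r,x,y_r(x)):r\in R,\,x\in W\}$, and we put
$\delta_r(x)=y_r(x)+y_0(x)$. Given layers $r\ne r'$, a non-zero linear
map $f\colon W\to\F_2$ and $\xi\in W$, the \emph{tie} $(r,r',f,\xi)$ is
the family of blocks
\[
 \{(r,x+\xi,y):f(y)=b\}\cup\{(r',x,y):f(y)\ne b\},
 \qquad x\in W,\ b\in\F_2~.
\]
The set $T$ meets each of them exactly once if and only if
$f(y_r(x+\xi))=f(y_{r'}(x))$ for all $x$. Let $e_1,\ldots,e_\ell$ be the
unit vectors of $W$ and $f_1,\ldots,f_\ell$ the coordinate maps. We now
list the families of blocks. With each item we state what it means,
given the earlier items, that $T$ meets all its blocks exactly once.
\begin{enumerate}
\item The ties $(v,0,f_j+f_{j+1},0)$ for all variables $v$ and $j<\ell$.
  They say that all coordinates of $\delta_v(x)$ are equal. Call their
  common value $\omega_x(v)$, and put $\omega_x(0)=0$.
\item The ties $(u,u_j,f_j,0)$ for all words $u=(u_1,\ldots,u_\ell)$ and
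  $j\le\ell$. They say that
  $\delta_u(x)=(\omega_x(u_1),\ldots,\omega_x(u_\ell))$.
\item For each clause $(v_1,v_2,v_3)$ with words $u,u',u''$, the family
  of blocks
  \[
   \{(0,x,y):\pi(y)=b+(1,1)\}\cup
   \{(r,x,y):r\in\{u,u',u''\},\ \pi(y)=b\}~,
  \]
  where $x\in W$, $b\in\F_2^2$ and $\pi=(f_1,f_2)$. It says that the four
  pairs $(1,1)$, $(v_1,v_2)$, $(v_2,v_3)$ and $(v_3,v_1)$ are distinct
  under $\omega_x$. This holds if and only if exactly one $v_i$ is $1$.
  So these families say that each $\omega_x$ is a satisfying assignment.
\item The ties $(0,A_{*i},f_j,e_i)$ for all $i,j\le\ell$. They say that
  $y_0(x+e_i)=y_0(x)+\delta_{A_{*i}}(x)$.
\item The ties $(v,v^{(i)},f_1,e_i)$ for all inputs $v$ and $i\le\ell$.
  By the earlier items,
  \begin{align*}
   f_1(y_v(x+e_i))&=f_1(y_0(x))+\omega_x(A_{1i})+\omega_{x+e_i}(v)~,\\
   f_1(y_{v^{(i)}}(x))&=f_1(y_0(x))+\omega_x(A_{1i})+\omega_x(v)~.
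  \end{align*}
  So these ties say that $\omega_{x+e_i}(v)=\omega_x(v)$.
\end{enumerate}

Every block has $q$ points and meets each layer within a single row, so
it meets each column at most once. Every family partitions the two or
four layers that it involves. Let $L$ exceed the number of families by
one. For each layer, add its rows as blocks with the positive
multiplicity that brings the number of blocks through its points to $L$.
This is a design with $|R|=O(z\ell)$ and $L=O(z\ell^2)$.

By items 1--3 and 5, if $T$ meets every block exactly once, then all
$\omega_x$ equal the satisfying assignment of a single accepted input
$w$. Hence $\delta_r(x)$ is a vector $\delta_r^w$ that depends only on
$r$ and $w$. Item 4 becomes $y_0(x+e_i)=y_0(x)+A(w)e_i$, so with
$c=y_0(0)$ the set $T$ equals
\[
 T_{w,c}=\{(r,x,A(w)x+c+\delta_r^w):r\in R,\ x\in W\}~.
\]
Conversely, for accepted $w$ each such set satisfies all five items. It
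meets every column exactly once if and only if $A(w)$ is invertible. For
fixed $w$, the sets $T_{w,c}$ partition the points.
\qed\end{proof}

We transfer this description to the graphs. At each point, number the
$L$ flags arbitrarily. The flags with a given layer and a given number
form a \emph{sheet}, which we identify with $W\times W$. In $G_k(\cD)$ we
also number the vertices of each clique, and a sheet is specified by a
copy, a layer and the two numbers. In both graphs the sheets partition
the vertices. We regard $G(\cD)$ as a single copy, and we say that a
vertex set \emph{has slope $A$} if it lies in one copy and meets every
sheet of that copy in a line of slope $A$.
Lemmas~\ref{lem:optimal} and~\ref{lem:encode} give the following for both
graphs.
\begin{enumerate}
\item[($*$)] If there is a valid input, then every cluster of every
  optimal clustering has slope $A(w)$ for some valid $w$. If there is
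  exactly one valid input, then the optimal clustering is unique.
\end{enumerate}

It remains to see that even a very small overlap with a line reveals
something about its slope. Let $p$ be a power of two and $q=p^\mu$. We
identify the additive group of $W$ with $\F_p^\mu$, and we let $\cA$ be
the set of $\F_p$-linear maps of $W$, written as binary matrices. Then
$\cA$ is a vector space over $\F_2$ with $p^{\mu^2}$ elements. The next
lemma uses a moment argument that is familiar from the analysis of linear
hashing (see~\cite{admpt} and the references there).

\begin{lemma}\label{lem:lines}
Let $\eps>0$, let $t$ be an integer with $1\le t\le\eps\mu$, and let
$S\subseteq W\times W$. The fraction of $A\in\cA$ for which some line $U$
of slope $A$ has $J(S,U)\ge q^{\eps-1}$ is at most
$2^{t+1}q^{1-\eps t}$.
\end{lemma}
\begin{proof}
Choose $A\in\cA$ uniformly. Let $X$ count the ordered tuples
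$(x_0,y_0),\ldots,(x_t,y_t)$ of elements of $S$ that are affinely
independent over $\F_p$ and lie on a common line of slope $A$. The latter
means that $A(x_i-x_0)=y_i-y_0$ for all $i$. For an affinely independent
tuple this is possible only if the vectors $x_i-x_0$, $1\le i\le t$, are
linearly independent, and then it has probability $q^{-t}$. So the
expectation of $X$ is at most $|S|^{t+1}q^{-t}$.

If $J(S,U)\ge q^{\eps-1}$ for a line $U$ of slope $A$, then
\[
 |S\cap U|\ge\lambda:=q^{\eps-1}\max(|S|,q)\ge q^\eps\ge2p^{t-1}~.
\]
The affine hull of at most $t$ points has at most $p^{t-1}\le\lambda/2$
elements. Choosing points of $S\cap U$ one at a time, we get
$X\ge(\lambda/2)^{t+1}$. By Markov's inequality, this has probability at
most
\[
 |S|^{t+1}q^{-t}(2/\lambda)^{t+1}\le2^{t+1}q^{-t+(1-\eps)(t+1)}
 \le2^{t+1}q^{1-\eps t}~,
\]
as claimed.
\qed\end{proof}

We turn such information into a solution by repeatedly discarding
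candidates, an idea used for witness approximation in~\cite{sy}. Combining
the exclusion of candidates with unique solutions goes back at least
to~\cite{siva}.

Let $\Psi$ be an instance of {\sc Circuit Satisfiability} of size $z$,
and let $M>2$ be polynomial in $z$. We may assume that $z$ exceeds any
given constant. We keep a list of bit strings, initially just the empty
string, with the following invariant: if $\Psi$ is satisfiable, some
member is a prefix of an accepted input. We repeatedly replace a shortest
member by its two extensions. Whenever the list reaches $M$ members, a
\emph{deletion step} must remove one of them and preserve the invariant.
When all members are complete inputs, we test each of them.

At all times no member is a prefix of another, and the lengths of the
members differ by at most one. Fewer than $M$ strings of each length are
extended, so there are at most $zM$ deletion steps. Only the deletion
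step has to be implemented. We begin with a deterministic version, for
which Lemma~\ref{lem:lines} is not needed.

\begin{theorem}\label{thm:det}
Let $\eps>0$. Unless {\rm P~=~NP}, there is no polynomial-time algorithm
for $n^{-1/16}$-\overlap, even on connected graphs of modularity at least
$1-\eps$.
\end{theorem}
\begin{proof}
Suppose there is such an algorithm. By imposing a time limit we may
assume that it returns some vertex set in polynomial time on every graph.
Let $M$ be the least power of two with $M\ge z^3$, and put $q=M^2$ and
$k=M^3$. Identify $W$ with the field of order $q$, and let
$A_1,\ldots,A_M$ be the matrices of multiplication by distinct non-zero
elements. They are invertible, and two lines with different slopes from
this list share exactly one point.

Given the members $u_1,\ldots,u_M$, form a circuit that accepts $w$ if
and only if $\Psi$ accepts $w$ and some $u_j$ is a prefix of $w$, and
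that then outputs $A(w)=A_j$. Its size is $O(M(z+\ell^2))=O(Mz)$. The
design $\cD$ of Lemma~\ref{lem:encode} thus has width
$O(M^2z^2\log^3z)$, which is at most $k/100$. Run the algorithm on
$G_k(\cD)$, and let $S$ be its output. Since $n\le(kq)^3=M^{15}$, we have
$n^{-1/16}\ge2/M$.

We claim that, for some $j$, no set of slope $A_j$ has overlap at least
$2/M$ with $S$. Otherwise choose such a set $X_j$ for every $j$. If
$\tau$ is the number of sheets per copy, then $|X_j|=\tau q$, and
$|X_i\cap X_j|\le\tau$ for $i\ne j$. This gives the contradiction
\[
 |S|\ge\sum_j|S\cap X_j|-\binom M2\tau
 \ge2\max(|S|,\tau q)-\frac{\tau q}2>|S|~.
\]
We can find such an index $j$ in polynomial time. Indeed, all sets of
slope $A_j$ have the same size, so the best one in a copy is obtained by
taking in each sheet a line that contains the most vertices of $S$.

We delete $u_j$. If $\Psi$ is satisfiable, the invariant provides a valid
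input, and the graph has modularity at least $1-3/k\ge1-\eps$. By ($*$),
$S$ has overlap at least $2/M$ with a set of slope $A(w)$ for some valid
$w$. Then $A(w)\ne A_j$, so the prefix of $w$ stays in the list.
\qed\end{proof}

In this proof the graph has to store the whole list, which makes it
large. If the solution is unique, a hash function can take the place of
the list. This yields the main result.

\begin{theorem}\label{thm:main}
Let $0<\eps<1$ and let $\kappa$ be a positive integer. Unless
{\rm NP~=~RP}, no randomized polynomial-time algorithm solves either of
the following problems with probability at least $n^{-\kappa}$.
\begin{enumerate}
\item[(a)] $n^{-1/2+\eps}$-\overlap\ on connected regular graphs with a
  unique optimal clustering.
\item[(b)] $n^{-1/3+\eps}$-\overlap\ on connected graphs with a unique
  optimal clustering and modularity at least $1-\eps$.
\end{enumerate}
\end{theorem}
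\begin{proof}
Suppose there is such an algorithm, again with a time limit, and let
$\Psi$ accept exactly one input $w^*$. Fix the constants
$t=\lceil(4\kappa+10)/\eps\rceil$ and $\mu=\lceil t/\eps\rceil$. Let $p$
be the least power of two with $p\ge z^3$, and put $q=p^\mu$ and
$M=8|\cA|$. These numbers are polynomial in $z$, and $\ell=O(\log z)$.

In a deletion step, let $i$ be the length of a shortest member of the
list. Choose $B_0,\ldots,B_i\in\cA$ uniformly and independently, and
define
\[
 \varphi(u)=B_0+u_1B_1+\cdots+u_iB_i
\]
for every string $u$ whose first $i$ bits are $u_1,\ldots,u_i$. The
members have at least $M/2=4|\cA|$ different prefixes of length $i$, and
the values of $\varphi$ on these are uniform and pairwise independent. By
Chebyshev's inequality, a given element of $\cA$ is missed with
probability at most $1/4$. By Markov's inequality, with probability at
least $1/2$ the values of $\varphi$ on the list cover more than half of
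$\cA$. We redraw $\varphi$ until they do, and give up after $p$ attempts.

Extend $\Psi$ by the matrix output $A(w)=\varphi(w)$. The new circuit has
size $O(z\ell^2)$, so the design $\cD$ of Lemma~\ref{lem:encode} has
width $O(z^2\log^7z)$, which is at most $p/100$. In case (a) we take the
graph $G(\cD)$ and put $\beta=2$. In case (b) we take $G_p(\cD)$ and put
$\beta=3$. In both cases $q^2\le n\le(pq)^\beta\le q^4$. As
$p\le q^\eps$, we obtain
\begin{equation}\label{eq:threshold}
 n^{-1/\beta+\eps}\ge\frac{q^{2\eps}}{pq}\ge q^{\eps-1}~.
\end{equation}

Run the algorithm $n^{\kappa+1}$ times independently on this graph. Call
$A\in\cA$ \emph{plausible} if it is singular, or if there are an output
$S$, a sheet $Y$ and a line $U\subseteq Y$ of slope $A$ with
$J(S\cap Y,U)\ge q^{\eps-1}$. This can be tested in polynomial time. The
fraction of singular maps is at most $\sum_{j\ge1}p^{-j}=1/(p-1)$, and
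there are at most $n^{\kappa+2}\le q^{4\kappa+8}$ pairs $(S,Y)$. Whatever
the outputs are, Lemma~\ref{lem:lines} bounds the fraction of plausible
maps by
\[
 \frac1{p-1}+q^{4\kappa+8}\cdot2^{t+1}q^{1-\eps t}
 \le\frac1{p-1}+\frac{2^{t+1}}q<\frac12~.
\]
Hence the list has a member $u$ for which $\varphi(u)$ is not plausible.
We delete it.

The invariant is preserved if $\varphi(w^*)$ is plausible. This holds by
definition if $\varphi(w^*)$ is singular. Otherwise $w^*$ is the only
valid input. By ($*$) the graph then has a unique optimal clustering, all
of whose clusters have slope $\varphi(w^*)$. In case (b) its modularity
is at least $1-3/p\ge1-\eps$. So the guarantee of the algorithm applies.
By \eqref{eq:threshold}, with probability at least $1-e^{-n}$ some output
$S$ and some optimal cluster $C$ satisfy $J(S,C)\ge q^{\eps-1}$. With $Y$
ranging over the sheets of the copy that contains $C$, we have
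\[
 J(S,C)\le\frac{\sum_Y|S\cap C\cap Y|}{\sum_Y|(S\cup C)\cap Y|}
 \le\max_YJ(S\cap Y,C\cap Y)~.
\]
Each $C\cap Y$ is a line of slope $\varphi(w^*)$, which is therefore
plausible.

A deletion step thus fails with probability at most
$2^{-p}+e^{-n}\le2^{1-p}$, and the number of steps is polynomial in $p$.
We find $w^*$ in polynomial time with probability at least $1/2$, which
implies NP~=~RP.
\qed\end{proof}

\begin{corollary}\label{cor:main}
Let $\eps$ and $\kappa$ be as above, and let $\cC^*$ denote the optimal
clustering. Unless {\rm NP~=~RP}, no randomized polynomial-time algorithm
finds, on every graph as in Theorem~\ref{thm:main}(a) and with
probability at least $n^{-\kappa}$, a clustering $\cC$ with
\[
 \agr(\cC,\cC^*)\ge n^{1/2+\eps}\qquad\text{or}\qquad
 \VI(\cC,\cC^*)\le\left(\tfrac12-\eps\right)\log n~.
\]
On graphs as in Theorem~\ref{thm:main}(b), the same holds with the bounds
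$n^{2/3+\eps}$ and $(\frac13-\eps)\log n$.
\end{corollary}
\begin{proof}
Let $\beta=2$ in case (a) and $\beta=3$ in case (b). By
Proposition~\ref{prop:measures}, some cluster of such a clustering has
overlap at least $\frac12n^{-1/\beta+\eps}$ with a cluster of $\cC^*$.
Return a uniformly random cluster of $\cC$, and treat graphs with
$n^{\eps/2}<2$ by exhaustive search. This is an algorithm as excluded by
Theorem~\ref{thm:main} for $\eps/2$ and $\kappa+1$.
\qed\end{proof}

\section{Conclusion}

In the worst case, reading the edges of a graph hardly helps an efficient
algorithm to locate the clusters of maximum modularity. By
Proposition~\ref{prop:trivial}, Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}, the thresholds are $n^{-1/2}$ for the overlap,
$n^{1/2}$ for the agreement and $\frac12\log n$ for the variation of
information, and in none of them can the constant $\frac12$ be improved
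unless NP~=~RP. For randomized algorithms this assumption is necessary,
since NP~=~RP would allow them to find an optimal clustering. The
obstacle is not a choice among several optima, as the optimum is unique.
A substantially better guarantee for a heuristic must therefore rest on
an assumption about the input, and a modularity close to $1$ is not
enough to guarantee any constant fraction of correct vertices.

We leave two gaps. The graphs that give the tight bounds are dense and
have small modularity; for modularity close to $1$ we only know that the
best exponent for the agreement lies between $\frac12$ and $\frac23$.
Also, we have not optimized the exponent in Theorem~\ref{thm:det}, and we
do not know whether the tight bounds for deterministic algorithms follow
from P~$\neq$~NP alone.

\end{document}
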